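# The Information-Theoretic Limits of Generating Decoys from a Noisy View

Claude

*Autonomous unpublished manuscript*

## Abstract

A message from a $d$-symbol alphabet is shuffled with $n-1$ decoys. Su, Cheng and Wang showed that the optimal mutual-information leakage is $\Theta(n^{-2})$ when the decoy generator knows nothing about the message, and zero for $n\ge d$ when it knows the message. We ask what happens when the generator sees the message through a noisy channel $W$, which we call its *view*.

For a fixed finite channel, exactly three behaviors occur. If the rows of $W$ are linearly dependent, the leakage remains of order $n^{-2}$, and we determine its leading constant. If every message has an output that identifies it with certainty, perfect secrecy is possible for all large $n$. In all other cases the leakage is $e^{-\beta n+O(\log n)}$, where $1/\beta=\sum_i 1/b_i$ and $b_i$ is the largest log-likelihood ratio of a test that singles out message $i$ while treating all other messages alike.

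We also optimize the view under three limits on what the generator may learn. Under $\varepsilon$-local differential privacy, the optimal leakage is $\Theta(n^{d-2}e^{-\varepsilon n/d})$. With privacy-blanket mass $\gamma$, perfect secrecy is achievable exactly when $(1-\gamma)(n-1)\ge d-1$. Under a mutual-information limit, the square roots of the leakages to the generator and to the observer trade off linearly.

## 1 Introduction

Decoys work best when they are made by someone who knows the secret. That party is then one more party who knows it. In the following settings, the source of the decoys has, or should have, only partial knowledge.

**Outsourced decoys.** A system that stores a secret among decoys, as with honeywords [JR13], may obtain the decoys from an outside service. It would prefer to send that service only a randomized hint.

**Dummy messages.** A helper may inject dummies into a shuffler to protect a user's report. If the helper receives a locally private copy of the report, it can try to offset the report's effect on the histogram.

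**Anonymous voting.** Other voters may know something about a target voter's choice without knowing the choice itself.

How much must the source of the decoys know in order to beat one that knows nothing? We show that the answer depends on the linear structure of its knowledge. A view that is perfect except for confusing two messages leaves the leakage at order $n^{-2}$. Randomized response with an arbitrarily small fixed bias makes it exponentially small.

### 1.1 Decoy Mechanisms with a Noisy View

Fix $d\ge2$ and let $n\ge 2$. The message $M\sim P=(p_1,\dots,p_d)$ satisfies $p_{\min}:=\min_m p_m>0$. Logarithms are natural, $e_m$ is the $m$-th unit vector, and
$$\mathcal H_n=\{t\in\mathbb Z_{\ge0}^d:\textstyle\sum_m t_m=n\}.$$

A *view* is a channel $W(v\mid m)$ from $[d]$ to a finite set $\mathcal V$. We regard it as a $d\times|\mathcal V|$ matrix with no zero column. A *generator* is a channel $G(s\mid v)$ from $\mathcal V$ to $\mathcal H_{n-1}$, designed with knowledge of $W$. The experiment is
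$$V\sim W(\cdot\mid M),\qquad S\sim G(\cdot\mid V),\qquad T=e_M+S.$$
The generator sees only $V$. The observer sees only a uniformly random ordering $\boldsymbol Z$ of the multiset with histogram $T$. Hence $I(M;\boldsymbol Z)=I(M;T)$, and we study
$$L_W(P,n):=\min_G I(M;T).$$

A constant view gives the message-oblivious class of Su, Cheng and Wang [SCW26]. The identity view gives their message-dependent class. Asymptotic constants may depend on $d$, $P$ and $W$ unless stated otherwise.

### 1.2 Main Results

#### 1.2.1 A Trichotomy and the Exact Exponent

Consider a randomized test of $V$ that accepts with probability $a>0$ under message $i$, and with one common probability $a'$ under every other message. The *isolation number* $b_i\in[0,\infty]$ is the largest possible value of $\log(a/a')$. Define
$$\beta(W):=\Big(\sum_{i=1}^d\frac1{b_i}\Big)^{-1},\qquad 1/0=\infty,\quad 1/\infty=0. \tag{1}$$
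Theorem 3.3 shows that
$$L_W(P,n)=\begin{cases}\Theta(n^{-2}),&\beta=0,\\ e^{-\beta n+O(\log n)},&0<\beta<\infty,\\ 0\ \text{ for all large }n,&\beta=\infty.\end{cases}$$
In particular, no fixed view has optimal leakage of order $n^{-3}$ or $e^{-\sqrt n}$. The exponent does not depend on the prior, and it is computed by $d$ linear programs.

#### 1.2.2 The Leading Constant for Rank-Deficient Views

The case $\beta=0$ occurs exactly when the *blind space* $\mathcal N=\{u\in\mathbb R^d:u^\top W=0\}$ is nonzero. Theorem 4.1 gives
$$n^2L_W(P,n)\longrightarrow 2\lambda(P,\mathcal N).$$
Here $\lambda$ is the least Dirichlet energy on the probability simplex when only derivatives along $\mathcal N$ are counted. Thus passing $V$ through any further channel with an invertible matrix, however noisy, costs nothing to leading order.

#### 1.2.3 Optimal Views

Section 5 chooses the view as well as the generator.

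**Local privacy.** Among all $\varepsilon$-locally differentially private views, the optimal leakage is $\Theta(n^{d-2}e^{-\varepsilon n/d})$. The number of candidates needed for leakage $\delta$ is therefore
$$n=\frac d\varepsilon\Big(\log\frac1\delta+(d-2)\log\log\frac1\delta\Big)+O(1).$$
Message-oblivious decoys need $\Theta(\delta^{-1/2})$ candidates.

**Blanket mass.** If the rows of $W$ share a common component of mass $\gamma$, perfect secrecy requires $(1-\gamma)(n-1)\ge d-1$. The erasure channel meets this bound for every $n$ and $d$.

**Mutual information.** Let $\Lambda(P)/n^2$ be the asymptotic leakage of the best oblivious generator. Every mechanism satisfies
$$\sqrt{I(M;V)}+\sqrt{I(M;\boldsymbol Z)}\ \ge\ \frac{\sqrt{\Lambda(P)}-o(1)}n,$$
and every division of the right-hand side between the two terms is asymptotically achievable.

### 1.3 Technical Overview

**Decoy probabilities as unbiased estimates.** To make the output law proportional to a function $F$ under every message, we want $\Pr(S=s\mid M=m)\propto F(s+e_m)$. The generator does not know $M$, so it uses an unbiased estimate of $F(s+e_M)$ computed from $V$. The difficulty is that this estimate must be nonnegative. We take $F$ to be a minimum of one-variable exponentials. At each point, at most one message then changes the value of $F$, and nonnegativity allows growth by a factor $e^{b_i}$ per unit of coordinate $i$.

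**A growth bound for symbol counts.** Under message $i$, the count $T_i$ is never zero, so $\Pr(T_i=0)$ is at most a constant times the leakage. Linear programming duality shows that, up to errors controlled by the leakage, $\Pr(T_i=k)$ grows by at most a factor $e^{b_i}$ per step. Leakage $\delta$ thus forces about $b_i^{-1}\log(1/\delta)$ copies of symbol $i$. The counts sum to $n$, which explains (1).

**Blind directions.** When $\mathcal N\ne0$, the generator can cancel the shift $e_M$ to first order except along $\mathcal N$. What remains is a Fisher information in those directions.

### 1.4 Related Work

**Hiding among decoys.** The hierarchy of decoy mechanisms and its histogram formulation are due to [SCW26], following the mutual-information analysis in [SCW25]. Their oblivious and dependent classes are the two endpoints of our model. To our knowledge, the intermediate problem has not been studied.

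**Padding and additive masks.** Dummies are a standard route to differential privacy in shuffle protocols; see [MSE26, FMT26] for recent work. Truncated Laplace and geometric noise give $(\varepsilon,\delta)$-privacy with $\delta$ exponentially small in the width of the noise [GDGK20, CHM21]. For binary randomized response, our function $F$ is a truncated geometric profile with a flat top, and our rate $e^{-\varepsilon n/2}$ is the rate of $\delta$ in [CHM21]. That special case is a reinterpretation of their trade-off, with the likelihood ratio $e^\varepsilon$ moved from the observer to the generator. Optimal integer masks independent of the secret are studied in [Paa26].

**Minimal Fisher information.** Squared Dirichlet eigenfunctions are the classical minimizers of Fisher information under a support constraint [Bic81]. They are used for privacy in [FS19, SCW26]. Our lower bound in Section 4 uses Huber's variational form of Fisher information [Hub64]. The new point in that section is how the constant depends on the view.

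**Other ingredients.** A rank condition also governs perfect privacy in [CMM15], where linear dependence makes private disclosure possible. Here it is the obstruction. Nonnegative unbiased estimators are studied for other purposes in [JT15]. The averaging over Pólya-urn paths in Appendix D.1 is borrowed from Levin and Peres [LP10].

### 1.5 Paper Organization

Section 2 gives two basic tools. Section 3 proves the trichotomy, Section 4 treats rank-deficient views, and Section 5 optimizes the view. Section 6 concludes. Longer proofs appear in the appendices.

## 2 Isolation Numbers and Square-Root Distances

Let $\mathcal K=\{Wc:c\in\mathbb R_{\ge0}^{\mathcal V}\}$. This closed cone contains $\mathbf 1=W\mathbf 1$. Up to scaling, its elements are the vectors of acceptance probabilities of tests. Hence
$$\theta_i:=e^{-b_i}=\min\{\theta\ge0:\ e_i+\theta(\mathbf 1-e_i)\in\mathcal K\}\in[0,1]. \tag{2}$$
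Say that an output $v$ *certifies* $i$ if $W(v\mid j)=0$ for all $j\neq i$.

**Property 2.1** (Primal and dual descriptions).

*(a) All $b_i$ are positive if and only if $\operatorname{rank}W=d$.*

*(b) $b_i=\infty$ if and only if some output certifies $i$.*

*(c) If $b_i>0$, there is $g_i:\mathcal V\to\mathbb R$ with $Wg_i=e_i$ and $g_i\ge-\theta_i/(1-\theta_i)$.*

*(d) If $b_i<\infty$, there are real numbers $(u_{ij})_{j\ne i}$ with*
$$\sum_{j\ne i}u_{ij}=e^{b_i},\qquad W(v\mid i)\le\sum_{j\ne i}u_{ij}W(v\mid j)\quad\text{for all }v.$$

**Interpretation.** In (c), $g_i(V)$ is an unbiased estimate of $\mathbf 1\{M=i\}$ whose negative part is controlled by $b_i$. In (d), the other messages jointly dominate message $i$. The coefficients $u_{ij}$ may be negative.

For $a\in\mathbb R_{\ge0}^d$, put $\bar a=\sum_m p_ma_m$ and
$$\Phi(a)=\sum_m p_ma_m\log\frac{a_m}{\bar a},\qquad h(a)=\max_{m,m'}\big|\sqrt{a_m}-\sqrt{a_{m'}}\big|,$$
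with $\Phi(0)=0$. If $X$ is discrete and $a_m(x)=\Pr(X=x\mid M=m)$, then $I(M;X)=\sum_x\Phi(a(x))$. We use the following pointwise form of the standard Hellinger bounds.

**Lemma 2.1** (Square-root comparison). *For all $a\in\mathbb R^d_{\ge0}$,*
$$\tfrac12p_{\min}\,h(a)^2\le\Phi(a)\le4h(a)^2.$$

Both statements are proved in Appendix A.

## 3 A Trichotomy for Noisy Views

### 3.1 Lower Bounds from Symbol Counts

Small leakage prevents any imperfectly isolated symbol from having a small count.

**Theorem 3.1** (Growth bound for counts). *Suppose $b_i<\infty$, and let $U_i=\sum_{j\ne i}|u_{ij}|$ with $u_{ij}$ as in Property 2.1(d). For every generator and every integer $k\ge0$,*
$$\Pr(T_i=k)\le\frac{2U_i^2}{p_{\min}}\,I(M;T)\sum_{l=0}^ke^{b_il}. \tag{3}$$

The proof, in Appendix B.1, runs a recursion on square roots of probabilities. This keeps (3) linear in the leakage. Passing through total variation and Pinsker's inequality would lose a factor of two in the exponent.

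### 3.2 Upper Bounds from Nonnegative Unbiased Estimates

**Construction (Estimated output profile).** Suppose all $b_i>0$, and take $g_i$ from Property 2.1(c). Choose integers $r_1,\dots,r_d\ge1$ with $w:=n-1-\sum_ir_i\ge0$. With the convention $0^0=1$, define on $\mathbb Z^d_{\ge0}$
$$F(x)=\min_i\theta_i^{(r_i-x_i)_+},\qquad D_i(x)=F(x+e_i)-F(x).$$
For $s\in\mathcal H_{n-1}$, the generator's estimate of $F(s+e_M)$ is
$$\widehat F_v(s)=F(s)+\sum_ig_i(v)D_i(s).$$

The total mass of $\widehat F_v$ can depend on $v$, and dividing by it would introduce bias. We instead correct the mass additively on the plateau $\Pi=\{s\in\mathcal H_{n-1}:s_i\ge r_i\text{ for all }i\}$. Set
$$N=\sum_{t\in\mathcal H_n}F(t),\qquad y_v=N-\sum_{s\in\mathcal H_{n-1}}\widehat F_v(s),$$
$$G(s\mid v)=\frac1N\Big(\widehat F_v(s)+y_v\frac{\mathbf 1_\Pi(s)}{|\Pi|}\Big). \tag{4}$$

**Theorem 3.2** (Upper bound for full-rank views). *If $\operatorname{rank}W=d$, there is an integer $w_0=w_0(W)\ge 0$ such that (4) is a generator whenever $w\ge w_0$. For every prior, it then satisfies*
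$$I(M;T)\le H(P)\,(n+1)^{d-2}\sum_i\theta_i^{r_i}.$$

The proof is in Appendix B.2. It shows that all conditional output laws dominate $F/N$ on the histograms that contain every symbol.

### 3.3 The Exact Exponent

**Theorem 3.3** (Trichotomy). *Fix $P$ and $W$, and let $\beta=\beta(W)$.*

*(i) If $\beta=0$, equivalently $\operatorname{rank}W<d$, then $L_W(P,n)=\Theta(n^{-2})$.*

*(ii) If $0<\beta<\infty$, there are $c,C>0$ such that for all $n\ge2$,*
$$c\,e^{-\beta n}\le L_W(P,n)\le C\,n^{d-2}e^{-\beta n}. \tag{5}$$

*(iii) If $\beta=\infty$, equivalently every message has a certifying output, then $L_W(P,n)=0$ for all large $n$.*

*The same statements hold for the prior-independent quantity $\min_G\sup_PI(M;T)$.*

*Proof.* The equivalences are Property 2.1(a) and (b).

(i) Choose $i$ with $b_i=0$ and sum (3) over $0\le k\le n$. This gives
$$I(M;T)\ge\frac{p_{\min}}{U_i^2(n+1)(n+2)}.$$
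For the upper bound, ignore the view. By [SCW26, Theorem 3.4], one oblivious generator has leakage $O_d(n^{-2})$ for all priors simultaneously.

(ii) Let $J=\{i:b_i<\infty\}$. Since $\sum_{i\in J}\beta n/b_i=n\ge\sum_{i\in J}T_i$, some $i\in J$ always has $T_i\le\beta n/b_i$. A union bound and (3) give
$$1\le\frac{2I(M;T)}{p_{\min}}\,e^{\beta n}\sum_{i\in J}\frac{U_i^2}{(1-\theta_i)^2},$$
which is the lower bound.

For the upper bound, suppose $n':=n-1-d-w_0\ge0$ and take $r_i=1+\lfloor\beta n'/b_i\rfloor$. Then $w\ge w_0$ and $\theta_i^{r_i}\le e^{-\beta n'}$ for every $i$. Apply Theorem 3.2, and enlarge $C$ to cover smaller $n$.

(iii) Every $\theta_i$ is zero. Apply Theorem 3.2 with all $r_i=1$.

None of these generators depends on the prior. Applying the lower bounds to the uniform prior gives the last assertion. □

**Example 3.1.** Randomized response [War65] outputs $v\in[d]$ with probability proportional to $e^{\varepsilon\mathbf 1\{v=m\}}$. The test $\{V=i\}$ gives $b_i\ge\varepsilon$, and no test has likelihood ratio above $e^\varepsilon$. Hence $\beta=\varepsilon/d$. Erasing a view with any fixed probability less than one leaves $\mathcal K$ unchanged, so it also leaves the exponent unchanged.

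**Remark 3.1.** Neither power of $n$ in (5) can be improved for all views. Theorem 5.1 shows that randomized response has the order of the upper bound.

For the lower bound, let the view apply binary randomized response to messages $1,2$ and reveal all other messages. Then $\beta=\varepsilon/2$. On $V\in\{1,2\}$, output one copy of each of $3,\dots,d$ and run the binary construction with $n-d+2$ candidates. On $V=j\ge3$, sample a histogram from the resulting law of $T$ given $M=1$ and delete its copy of $j$. By Appendix B.2, the conditional output laws share mass $1-O(e^{-\beta n})$, so the leakage is $O(e^{-\beta n})$.

## 4 Exact Asymptotic Leakage of Rank-Deficient Views

Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $\mathbb A$ its affine hull. Integrals without a specified measure use Lebesgue measure on $\mathbb A$.

Let $\mathcal N$ be a nonzero subspace of $\mathbf 1^\perp=\{u:\sum_mu_m=0\}$. Choose a basis $u^1,\dots,u^k$ of $\mathcal N$ that is orthonormal for $\langle u,u'\rangle=\sum_mu_mu'_m/p_m$. Put $\nabla_{\mathcal N}\psi=(\partial_{u^1}\psi,\dots,\partial_{u^k}\psi)$ and
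$$\lambda(P,\mathcal N)=\inf_{0\ne\psi\in C_c^\infty(\Delta^\circ)}\frac{\int|\nabla_{\mathcal N}\psi|^2}{\int\psi^2}. \tag{6}$$
The blind space of a view lies in $\mathbf 1^\perp$, because $W\mathbf 1=\mathbf 1$.

**Theorem 4.1** (Leading constant). *If $\mathcal N=\{u:u^\top W=0\}\neq0$, then*
$$\lim_{n\to\infty}n^2L_W(P,n)=2\lambda(P,\mathcal N).$$

The proof is in Appendix C. The generator is the square of a smooth profile plus a view-dependent correction of size $1/n$. The constant view gives the oblivious constant $\Lambda(P):=2\lambda(P,\mathbf 1^\perp)$. A single blind direction gives a closed form.

**Corollary 4.1** (One blind direction). *If $\mathcal N=\mathbb Ru$, then*
$$\lim_{n\to\infty}n^2L_W(P,n)=\frac{\pi^2\|u\|_1^2}{2\sum_mu_m^2/p_m}.$$
*In particular, for the view that merges messages $i,j$ and reveals all others, the limit is $2\pi^2p_ip_j/(p_i+p_j)$.*

*Proof.* Normalize so that $\langle u,u\rangle=1$. The simplex has $\ell_1$-diameter $2$, so each chord in direction $u$ has parameter length at most $\ell=2/\|u\|_1$. Wirtinger's inequality on each chord gives $\lambda\ge\pi^2/\ell^2$.

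The chord from $\ell u_-$ to $\ell u_+$ has length exactly $\ell$, where $u_\pm$ are the positive and negative parts of $u$. Shrink it slightly toward the barycenter, so that a thin tube around it lies in $\Delta^\circ$. On this tube, take the product of a transverse bump function and a near-optimal function for Wirtinger's inequality. The transverse factor cancels in (6), so $\lambda=\pi^2/\ell^2$. The last assertion is the case $u=e_i-e_j$. □

## 5 Optimal Views under Limits on the Generator's Knowledge

In this section the view and its alphabet may vary with $n$.

### 5.1 Locally Private Views

A view is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $W(v\mid i)\le e^\varepsilon W(v\mid j)$ for all $v,i,j$.

**Theorem 5.1** (Optimal leakage under local privacy). *For fixed $P$ and $\varepsilon>0$,*
$$\inf_{W\ \varepsilon\text{-LDP}}L_W(P,n)=\Theta_{P,\varepsilon}\big(n^{d-2}e^{-\varepsilon n/d}\big).$$
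*Randomized response attains this order.*

The upper bound follows from Theorem 3.3 and Example 3.1. The lower bound, in Appendix D.1, applies the growth argument to whole histograms. A central histogram is joined to a face of the simplex by shortest paths with order $n^{d-2}$ different endpoints. Averaging over these paths recovers the polynomial factor.

### 5.2 Views with a Privacy Blanket

The *blanket mass* of a view is $\gamma(W)=\sum_v\min_mW(v\mid m)$ [BBGN19]. The view can be simulated so that, with this probability, the message is not consulted.

**Theorem 5.2** (Perfect secrecy with a blanket). *If $L_W(P,n)=0$, then $\gamma=\gamma(W)$ satisfies*
$$(1-\gamma)(n-1)\ge d-1. \tag{7}$$
*Conversely, if (7) holds, the view that erases $M$ with probability $\gamma$ and otherwise reveals it permits perfect secrecy.*

*Proof.* The measure $\omega(s)=\sum_v(\min_mW(v\mid m))\,G(s\mid v)$ has mass $\gamma$. It is dominated by the law of $S$ given $M=m$, for every $m$. If $T$ is independent of $M$, then
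$$\gamma(n-1)=\sum_m\sum_ss_m\omega(s)\le\sum_m\mathbb E[S_m\mid M=m]=\sum_m(\mathbb ET_m-1)=n-d.$$
This is (7).

For the converse, the generator can erase more often on its own, so assume $\gamma=(n-d)/(n-1)$. On an erasure, choose $S$ uniformly among the $\binom{n-2}{d-1}$ histograms with all coordinates positive. On seeing $m$, choose it uniformly among the $\binom{n-2}{d-2}$ histograms whose only zero coordinate is $m$.

Given $M=m$, each of these histograms has probability $1/\binom{n-1}{d-1}$. Thus $T$ is uniform on the positive histograms in $\mathcal H_n$, whatever the message. □

At $\gamma=0$, condition (7) is the threshold $n\ge d$ of [SCW26], which corresponds to Shannon's bound on the number of keys [Sha49].

### 5.3 Views with Bounded Mutual Information

At the threshold (7), the erasure view gives the generator $\Theta(1/n)$ nats. Perfect secrecy is in fact possible with $\Theta(1/n^2)$ nats, and the entire first-order trade-off has a simple form.

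**Theorem 5.3** (Square-root trade-off). *Every sequence of views and generators satisfies*
$$\liminf_{n\to\infty}\ n\Big(\sqrt{I(M;V)}+\sqrt{I(M;T)}\Big)\ge\sqrt{\Lambda(P)}.$$
*For each $\tau\in[0,1]$, there is a sequence with*
$$n^2I(M;V)\to\tau^2\Lambda(P),\qquad n^2I(M;T)\to(1-\tau)^2\Lambda(P).$$
*For $\tau=1$, one can have $I(M;T)=0$ for all large $n$.*

The proof is in Appendix D.2. To leading order, the least a generator must learn for perfect secrecy equals what the observer learns from the best oblivious generator. At $\tau=1/2$, each party learns one quarter of that amount.

## 6 Conclusion

Between message-oblivious and message-dependent decoys, fixed finite views produce exactly one further regime. Its leakage is exponentially small, with exponent (1). Rank deficiency keeps the leakage at order $n^{-2}$, and certifying outputs for all messages bring it to zero.

Two questions remain open. We have not determined the polynomial factor in (5) for each individual view, although both extremes occur. Also, apart from Theorem 5.2, our sharp results fix $d$ and let $n$ grow. They do not cover the regime $d\gg n$ typical of passwords.

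## A Missing Proofs in Section 2

### A.1 Proof of Property 2.1

(c) Choose $c\ge0$ with $Wc=e_i+\theta_i(\mathbf 1-e_i)$, and set $g_i=(c-\theta_i\mathbf 1)/(1-\theta_i)$.

(a) If all $b_i>0$, then (c) puts every $e_i$ in the range of $W$. Conversely, suppose $Wg=e_i$. For small $\eta>0$ we have $\mathbf 1+\eta g\ge0$, so $\mathbf 1+\eta e_i\in\mathcal K$. Hence $\theta_i\le1/(1+\eta)<1$.

(b) We have $\theta_i=0$ exactly when $e_i$ is a nonnegative combination of columns of $W$. The columns are nonnegative, so this holds exactly when one of them is a positive multiple of $e_i$.

(d) By (2),
$$e^{b_i}=\max\{(Wc)_i:\ c\ge0,\ (Wc)_j=1\text{ for all }j\ne i\}.$$
This linear program is feasible and bounded. Its dual minimizes $\sum_{j\ne i}u_{ij}$ subject to the inequalities in (d). Strong duality gives the claim. □

### A.2 Proof of Lemma 2.1

Assume $a\ne0$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives
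$$\Phi(a)\ge p_{\min}\sum_m(\sqrt{a_m}-\sqrt{\bar a})^2\ge\tfrac12p_{\min}h(a)^2.$$
For the other direction, use $\log z\le z-1$ and $|\sqrt{a_m}-\sqrt{\bar a}|\le h(a)$:
$$\Phi(a)\le\sum_mp_m\frac{(a_m-\bar a)^2}{\bar a}\le h(a)^2\sum_mp_m\frac{2(a_m+\bar a)}{\bar a}=4h(a)^2.\qquad\square$$

## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

Write $b=b_i$ and $U=U_i$, so $U\ge e^b\ge1$. Let $a_m(k)=\Pr(T_i=k\mid M=m)$ and $h_k=h(a(k))$. Lemma 2.1 and data processing give
$$\sum_kh_k^2\le\frac2{p_{\min}}I(M;T). \tag{8}$$

Multiply the inequality in Property 2.1(d) by $\Pr(S_i=k\mid V=v)$ and sum over $v$. Since $T_i=S_i+\mathbf 1\{M=i\}$, we obtain
$$a_i(k+1)\le\sum_{j\ne i}u_{ij}a_j(k).$$
Also $|a_j(k)-a_i(k)|\le2h_k\sqrt{a_i(k)}+h_k^2$. Therefore
$$a_i(k+1)\le e^ba_i(k)+2Uh_k\sqrt{a_i(k)}+Uh_k^2\le\big(e^{b/2}\sqrt{a_i(k)}+Uh_k\big)^2.$$
Starting from $a_i(0)=0$, induction gives $\sqrt{a_i(k)}\le U\sum_{l<k}e^{b(k-1-l)/2}h_l$. Consequently,
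$$\sqrt{\Pr(T_i=k)}\le\sqrt{a_i(k)}+h_k\le U\sum_{l\le k}e^{b(k-l)/2}h_l.$$
Cauchy–Schwarz and (8) prove (3). □

### B.2 Proof of Theorem 3.2

We use the following count: at most $(q+1)^{d-2}$ elements of $\mathcal H_q$ have a specified coordinate equal to zero.

**The estimate is unbiased and nonnegative.** Since $Wg_i=e_i$,
$$\sum_vW(v\mid m)\widehat F_v(s)=F(s)+D_m(s)=F(s+e_m). \tag{9}$$
The function $F$ is nondecreasing in each coordinate, so every $D_i\ge0$. Suppose the minimum defining $F(s)$ is attained at $j$. Increasing another coordinate leaves the $j$-th term unchanged, so $D_i(s)=0$ for $i\ne j$.

Moreover, $F(s)\ge\theta_jF(s+e_j)$, which gives $D_j(s)\le(1-\theta_j)F(s+e_j)$. By Property 2.1(c),
$$\widehat F_v(s)\ge F(s)-\frac{\theta_j}{1-\theta_j}D_j(s)\ge F(s)-\theta_jF(s+e_j)\ge0.$$
On $\Pi$, we have $\widehat F_v=1$.

**The plateau absorbs the correction.** Define
$$B_i=\sum_{s\in\mathcal H_{n-1}}D_i(s),\qquad R_i=\sum_{\substack{t\in\mathcal H_n\\t_i=0}}F(t),\qquad \Sigma=\sum_{\substack{t\in\mathcal H_n\\t_j\le r_j\text{ for some }j}}F(t).$$
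If $D_i(s)>0$, then $t=s+e_i$ satisfies $1\le t_i\le r_i$ and $D_i(s)\le F(t)$. Hence $B_i+R_i\le\Sigma$. Since $N=\sum_sF(s)+B_1+R_1$,
$$|y_v|=\Big|B_1+R_1-\sum_ig_i(v)B_i\Big|\le\Big(1+\sum_i\|g_i\|_\infty\Big)\Sigma.$$

Let $\theta=\max_i\theta_i<1$. If $\max_j(r_j-t_j)=k\ge0$, then $F(t)\le\theta^k$. In that case $t-r+k\mathbf 1$ lies in $\mathcal H_{w+1+dk}$ and has a zero coordinate. Thus
$$\Sigma\le d\sum_{k\ge0}\theta^k(w+2+dk)^{d-2}\le C_W(w+2)^{d-2},$$
where $C_W$ does not depend on $n$ or $r$.

On the other hand, $|\Pi|=\binom{w+d-1}{d-1}$. So there is $w_0(W)$ such that $|y_v|\le|\Pi|$ for all $v$ whenever $w\ge w_0$. Then (4) is nonnegative, and it sums to one by the definition of $y_v$.

**Leakage.** By (9), $\sum_vW(v\mid m)y_v=N-\sum_sF(s+e_m)=R_m\ge0$. Hence
$$\Pr(S=s\mid M=m)\ge F(s+e_m)/N.$$
Every conditional law of $T$ therefore dominates the measure $\mathbf 1\{\min_it_i\ge1\}F(t)/N$. Write its mass as $1-\delta$. Since $N\ge1$,
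$$\delta\le\sum_iR_i\le(n+1)^{d-2}\sum_i\theta_i^{r_i}.$$
The channel from $M$ to $T$ is thus a mixture that gives weight $1-\delta$ to a channel independent of its input. Convexity of mutual information in the channel gives $I(M;T)\le\delta H(P)$. □

## C Missing Proofs in Section 4

### C.1 Three Limit Lemmas

Fix a nonzero subspace $\mathcal N\subseteq\mathbf 1^\perp$ with basis $u^1,\dots,u^k$ as in Section 4. Define
$$\xi(m)=(u^1_m/p_m,\dots,u^k_m/p_m).$$
Then $\xi(M)$ has mean zero and identity covariance. We extend functions on $\mathbb A$ to $\mathbb R^d$ by making them constant in the direction $\mathbf 1$. For smooth $\phi:\mathbb A\to\mathbb R^k$, write $\operatorname{div}_{\mathcal N}\phi=\sum_a\partial_{u^a}\phi_a$.

**Lemma C.1** (From test functions to energy). *Let $\rho$ be a probability measure on $\Delta$ and let $\kappa\ge 0$. Suppose that for all smooth $\phi$,*
$$\Big|\int\operatorname{div}_{\mathcal N}\phi\,d\rho\Big|\le\kappa\|\phi\|_{L^2(\rho)}.$$
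*Then $\kappa^2\ge4\lambda(P,\mathcal N)$.*

*Proof.* Let $\eta$ be a smooth probability density on $\mathbf 1^\perp$ with compact support in $\{\|y\|_\infty<\epsilon\}$, and let $f=\rho*\eta$. Apply the hypothesis to $x\mapsto\int\phi(x+y)\eta(y)\,dy$. Jensen's inequality shows that the hypothesis also holds for the measure $f\,dx$.

For $\delta>0$, take $\phi=-\nabla_{\mathcal N}f/(f+\delta)$ and integrate by parts:
$$J:=\int\frac{|\nabla_{\mathcal N}f|^2}{f+\delta}\le\kappa\Big(\int\frac{f|\nabla_{\mathcal N}f|^2}{(f+\delta)^2}\Big)^{1/2}\le\kappa\sqrt J.$$
So $J\le\kappa^2$.

The function $\psi=\sqrt{f+\delta}-\sqrt\delta$ is smooth and satisfies $\int|\nabla_{\mathcal N}\psi|^2=J/4$. It has compact support in $\{x\in\mathbb A:\min_mx_m>-\epsilon\}$, which is a dilate of $\Delta^\circ$ by the factor $1+d\epsilon$. By (6) and scaling,
$$\frac{\kappa^2}4\ge\frac{\lambda(P,\mathcal N)}{(1+d\epsilon)^2}\int\psi^2.$$
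As $\delta\to0$, we have $\int\psi^2\to\int f=1$. Now let $\epsilon\to0$. □

**Lemma C.2** (Correlation and shift). *Consider a sequence of experiments $T=e_M+S$ along which $T/n$ converges in law to $\rho$. Let $\phi$ be smooth.*

*(a) If $X$ is either $S$ or $T$, and $\limsup n^2I(M;X)\le\alpha<\infty$, then*
$$\limsup\ n\,\big|\mathbb E[\xi(M)\cdot\phi(X/n)]\big|\le\sqrt{2\alpha}\,\|\phi\|_{L^2(\rho)}.$$

*(b) If $I(M;T)\to0$, then*
$$n\,\mathbb E\big[\xi(M)\cdot(\phi(T/n)-\phi(S/n))\big]\to\int\operatorname{div}_{\mathcal N}\phi\,d\rho.$$

*Proof.* (a) Use the variational inequality $\mathbb E_\mu f\le D_{\rm KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$. Take $\mu$ to be the law of $(M,X)$, take $\mu'$ to be the product of its marginals, and take $f=\pm(z/n)\,\xi(M)\cdot\phi(X/n)$ with $z>0$ fixed. The mean and covariance of $\xi(M)$ give
$$\frac zn\big|\mathbb E[\xi(M)\cdot\phi(X/n)]\big|\le I(M;X)+\frac{z^2}{2n^2}\mathbb E|\phi(X/n)|^2+O(n^{-3}).$$
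Both $S/n$ and $T/n$ converge in law to $\rho$. The limit superior in (a) is therefore at most $\alpha/z+\frac z2\|\phi\|^2_{L^2(\rho)}$. Take the infimum over $z$.

(b) By Taylor's formula, the left side equals $\mathbb E[\xi(M)\cdot\partial_M\phi(T/n)]+O(1/n)$. By Pinsker's inequality, $(M,T/n)$ converges in law to $P\otimes\rho$. Finally, $\sum_mp_m\,\xi(m)\cdot\partial_m\phi=\operatorname{div}_{\mathcal N}\phi$. □

For the upper bounds, fix $\psi\in C_c^\infty(\Delta^\circ)$ with $\int\psi^2=1$. Put $N_n=\sum_{s\in\mathcal H_{n-1}}\psi(s/n)^2$, so $N_n=\Theta(n^{d-1})$. We need the estimate
$$\sum_{s\in\mathcal H_{n-1}}\partial_m(\psi^2)(s/n)=O(N_n/n). \tag{10}$$
To prove it, note that $\partial_m=\frac1d\sum_j\partial_{e_m-e_j}$ on functions constant in the direction $\mathbf 1$. Replace each derivative on the right by its difference quotient with step $1/n$, at a cost of $O(1/n)$ per point. For large $n$, the difference quotients telescope to zero, since $\psi$ vanishes near the boundary.

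**Lemma C.3** (Leakage of a smooth profile). *Fix a view $W$, and let $\|\cdot\|_m$ be the norm of $L^2(W(\cdot\mid m))$. For each $m,v$, let $\zeta_m(x,v)$ be a fixed linear function of $\nabla\psi(x)$, and put $\bar\zeta_m(x)=\sum_vW(v\mid m)\zeta_m(x,v)$. Suppose $X$ takes values in $\mathcal H_n$, or in $\mathcal H_{n-1}$, and uniformly in $t$ and $m$,*
$$\sqrt{N_n\Pr(X=t\mid M=m)}=\big\|\psi(t/n)+n^{-1}\zeta_m(t/n,\cdot)\big\|_m+O(n^{-2}). \tag{11}$$
*Then $n^2I(M;X)\to2\int\operatorname{Var}_P(\bar\zeta_M(x))\,dx$.*

*Proof.* Put $a_m(t)=N_n\Pr(X=t\mid M=m)$ and $x=t/n$. Since $\Phi$ is homogeneous of degree one,
$$n^2I(M;X)=N_n^{-1}\sum_tn^2\Phi(a(t)).$$
The measures $N_n^{-1}\sum_t\delta_{t/n}$ converge weakly to Lebesgue measure on $\Delta$.

By (11), $\big|\sqrt{a_m(t)}-|\psi(x)|\big|\le C|\nabla\psi(x)|/n+O(n^{-2})$. Lemma 2.1 therefore gives, for every $t$,
$$n^2\Phi(a(t))\le C'(|\nabla\psi(x)|^2+n^{-2}).$$
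Squaring (11) gives $a_m(t)=\psi(x)^2+2\psi(x)\bar\zeta_m(x)/n+O(n^{-2})$. Where $|\psi(x)|>\epsilon$, a Taylor expansion of $\Phi$ then yields
$$n^2\Phi(a(t))=2\operatorname{Var}_P(\bar\zeta_M(x))+O_\epsilon(1/n).$$
The set $\{|\psi|\le\epsilon\}$ is closed, so weak convergence gives
$$\limsup_n\Big|n^2I(M;X)-2\int\operatorname{Var}_P(\bar\zeta_M)\Big|\le C''\int_{\{|\psi|\le\epsilon\}}|\nabla\psi|^2.$$
The right side tends to zero with $\epsilon$, because $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. □

### C.2 Proof of Theorem 4.1

**Lower bound.** Take optimal generators. Suppose $\alpha=\liminf n^2I(M;T)$ is finite, since otherwise there is nothing to prove. Pass to a subsequence on which $n^2I(M;T)\to\alpha$ and $T/n$ converges in law to some $\rho$.

Each $u^a$ lies in the blind space, so $\mathbb E[\xi(M)\mid V]=0$. Since $M\to V\to S$ is a Markov chain, $\mathbb E[\xi(M)\cdot\phi(S/n)]=0$. Lemma C.2 now gives the hypothesis of Lemma C.1 with $\kappa=\sqrt{2\alpha}$. Hence $\alpha\ge2\lambda(P,\mathcal N)$.

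**Upper bound.** Let $\mathsf Q$ be the orthogonal projection in $L^2(P)$ onto the range of $W$. Choose a matrix $A$ with $WA=\mathsf Q$. For $\psi$ as above and large $n$, set
$$G(s\mid v)\ \propto\ \Big(\psi(s/n)+\frac1n\big(A\nabla\psi(s/n)\big)_v\Big)^2.$$
By (10), the normalizing constant is $N_n(1+O(n^{-2}))$ for every $v$.

Substitute $s=t-e_m$ and expand about $t/n$. This shows that $T$ satisfies (11) with
$$\zeta_m(x,v)=(A\nabla\psi(x))_v-\partial_m\psi(x).$$
When $t_m=0$, the probability and the main term of (11) both vanish.

Thus $\bar\zeta=(\mathsf Q-I)\nabla\psi$. This vector has $P$-mean zero, since $\mathbf 1$ is in the range of $W$. The coordinates of $\xi$ form an orthonormal basis of the orthogonal complement of that range in $L^2(P)$. Therefore
$$\operatorname{Var}_P(\bar\zeta_M)=\sum_a\Big(\sum_mu^a_m\partial_m\psi\Big)^2=|\nabla_{\mathcal N}\psi|^2.$$
Lemma C.3 gives $\limsup n^2L_W(P,n)\le2\int|\nabla_{\mathcal N}\psi|^2$. Take the infimum over $\psi$. □

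## D Missing Proofs in Section 5

### D.1 Proof of Theorem 5.1

Only the lower bound remains. Fix any $\varepsilon$-LDP view and any generator. Constants below depend only on $d$, $P$ and $\varepsilon$. Write $I=I(M;T)$, $\nu_m(t)=\Pr(T=t\mid M=m)$ and $h(t)=h(\nu(t))$.

**A bound along one path.** The channel from $M$ to $S$ is also $\varepsilon$-LDP. So for $t_i\ge1$ and $j\ne i$,
$$\nu_i(t)\le e^\varepsilon\nu_j(t-e_i+e_j).$$
Fix $t\in\mathcal H_n$, and choose $i$ with $t_i=k:=\min_jt_j$. Consider a path $t^0=t$, $t^{l+1}=t^l-e_i+e_{j_l}$ for $0\le l<k$, with each $j_l\neq i$. Then
$$\sqrt{\nu_i(t^l)}\le e^{\varepsilon/2}\Big(\sqrt{\nu_i(t^{l+1})}+h(t^{l+1})\Big),\qquad\nu_i(t^k)=0.$$
Iterating, and using $\sqrt{\Pr(T=t)}\le\sqrt{\nu_i(t)}+h(t)$, gives
$$\sqrt{\Pr(T=t)}\le\sum_{l=0}^ke^{\varepsilon l/2}h(t^l). \tag{12}$$

**Averaging over paths.** Draw $j_0,j_1,\dots$ from a Pólya urn that starts with one ball of each color $j\ne i$. After $l$ draws, the vector of draw counts is uniform on its $c_l=\binom{l+d-2}{d-2}$ possible values. Hence
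$$\mathbb Eh(t^l)\le\sqrt{H_l/c_l},\qquad H_l:=\sum_{t':\,t'_i=k-l}h(t')^2.$$
Lemma 2.1 gives $\sum_lH_l\le2I/p_{\min}$. Average (12) and apply Cauchy–Schwarz:
$$\Pr(T=t)\le\frac{2I}{p_{\min}}\sum_{l=0}^k\frac{e^{\varepsilon l}}{c_l}\le CI\,\frac{e^{\varepsilon k}}{(k+1)^{d-2}}.$$
The last step uses $c_l\ge(l+1)^{d-2}/(d-2)!$ and $(k+1)/(l+1)\le k-l+1$.

**Summing over histograms.** Let $K=\lfloor n/d\rfloor$. At most $d\,(d(j+1))^{d-2}$ histograms have minimum coordinate $K-j$. Since $(K+1)/(K-j+1)\le j+1$,
$$1\le C'I\,\frac{e^{\varepsilon K}}{(K+1)^{d-2}}\sum_{j\ge0}(j+1)^{2d-4}e^{-\varepsilon j}.$$
The series converges, so $I\ge c\,n^{d-2}e^{-\varepsilon n/d}$. □

### D.2 Proof of Theorem 5.3

We use the lemmas of Appendix C.1 with $\mathcal N=\mathbf 1^\perp$.

**Lower bound.** Suppose the limit inferior is finite. Pass to a subsequence attaining it on which $n^2I(M;T)\to\alpha$, $n^2I(M;V)\to\alpha'$, and $T/n$ converges in law to some $\rho$.

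By data processing, $I(M;S)\le I(M;V)$. Apply Lemma C.2(a) to both $T$ and $S$, and combine the bounds with Lemma C.2(b). This gives the hypothesis of Lemma C.1 with $\kappa=\sqrt{2\alpha}+\sqrt{2\alpha'}$. Hence
$$\sqrt\alpha+\sqrt{\alpha'}\ge\sqrt{2\lambda(P,\mathbf 1^\perp)}=\sqrt{\Lambda(P)}.$$

**Achievability.** Fix $\psi\in C_c^\infty(\Delta^\circ)$ with $\int\psi^2=1$. Let the view take values in $\mathcal H_{n-1}$, with
$$\Pr(V=s\mid M=m)\ \propto\ \psi\big((s+\tau e_m)/n\big)^2,$$
and let $S=V$. By Taylor's formula and (10), each normalizing constant is $N_n(1+O(n^{-2}))$.

Then $V$ satisfies (11) with $\zeta_m=\tau\,\partial_m\psi$, and $T$ satisfies it with $\zeta_m=(\tau-1)\,\partial_m\psi$. Neither function depends on $v$, so Lemma C.3 applies with the constant view. Since $\operatorname{Var}_P(\partial_M\psi)=|\nabla_{\mathcal N}\psi|^2$,
$$n^2I(M;V)\to2\tau^2\int|\nabla_{\mathcal N}\psi|^2,\qquad n^2I(M;T)\to2(1-\tau)^2\int|\nabla_{\mathcal N}\psi|^2.$$
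A diagonal argument along a minimizing sequence for (6) gives the stated limits.

Finally, let $\tau=1$. Because $\psi$ vanishes on the boundary of $\Delta$, we have $\Pr(T=t\mid M=m)\propto\psi(t/n)^2$ on all of $\mathcal H_n$. This law does not depend on $m$, so $I(M;T)=0$. □
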